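# The Cost of a Bend: A Sharp Two-Thirds Law for the Capacity of a Curve Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract**—The capacity of a virtual tube is the largest number of robots per unit time that any controller can send through it. This paper determines how much capacity is lost to curvature. The robots are identical planar single integrators with safety diameter $d$ and speed limit $v_{\rm m}$. The tube is fixed and smooth, is centred on its generating curve, and takes its least width $W$ at an interior cross section, called the neck. The loss is measured, as $d\to0$, against the rate $2v_{\rm m}W/(\sqrt3d^2)$ of a hexagonal packing at full speed. If both walls curve the same way at the neck, the relative loss has exact order $(d/W)^{2/3}$. The lower bound holds for all collision-free motions. The upper bound is attained by a communication-free controller, given a shared clock and release of the robots into precomputed slots. Robots that keep to curves parallel to a non-straight generating curve lose at least order $(d/W)^{1/2}$. If the neck is unique and its walls curve away from each other, the loss is only $O(d/W)$, however the tube bends elsewhere.

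**Index Terms**—Robotic swarm, virtual tube, capacity, disc packing, distributed control.

## I. Introduction

A swarm that must cross a cluttered environment can be confined to an obstacle-free virtual tube. Quan, Gao and Bai [1] extended this concept from straight tubes to curved tubes of varying width and designed a potential-field controller for very large swarms. Their analysis asks whether every robot eventually passes. For a large swarm, the decisive quantity is the rate of passage, and a designer needs to know how the shape of the tube limits it.

Existing work on this rate is of three types. The first is *design measures for virtual tubes*. Speed and density profiles are planned in [2], and the flow capacity of a cross section is defined to be its half-width in [3]. In [4], the swarm is treated as a fluid and tubes are ranked by an energy-based degree of flowability. The simulations there indicate that bends are harmful. These measures are not derived as limits on all controllers.

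The second type is *motion planning for discs*. The throughput of a hexagonal formation in a straight corridor is computed in [5]. Disjoint thick paths are counted exactly in [6], but filling them with single files gives only about $\sqrt3/2$ of the hexagonal rate. General parallel reconfiguration methods [7] lose constant factors.

The third type is *continuum models*. The continuous max-flow min-cut theorem [8] sees only the narrowest cut, so it assigns no cost to a bend. However, packed discs are more constrained than a fluid of bounded density [9]. A close packing must dilate in order to shear, as Reynolds observed [10].

This last effect is the source of the difficulty. If a dense swarm turns rigidly, its inner robots travel below the speed limit. If all robots keep full speed, the swarm shears and cannot stay dense. To our knowledge, the best compromise has not been determined, even for a circular bend.

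The contributions of this paper are as follows. They concern a fixed tube satisfying Assumptions 1–2 below, with $d/W$ small.

(i) A clock-driven controller is constructed whose relative loss is $O((d/W)^{2/3})$ (Theorem 1).

(ii) At a bent neck, every collision-free motion, centralized or not, loses at least this order (Theorem 2). The key is an inequality that bounds the shear between two arbitrary disc packings (Lemma 2).

(iii) Following the tangent field of a non-straight tube costs at least order $(d/W)^{1/2}$, whatever the speeds (Theorem 3). In contrast, a tube whose only tight place is an hourglass neck loses $O(d/W)$ under unrestricted motion (Theorem 4).

Some tools are classical. Lemma 1 is a quantitative form of the Voronoi-cell proof of the planar packing bound [11]. The rounding step in Lemma 3 uses Menger's theorem, in the spirit of bounded-displacement matchings [12]. Rigid sliding blocks, used in Theorem 4, are familiar from plasticity [13].

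Section II formulates the problem, and Section III gives two lemmas on packings. Section IV presents the controller and the capacity theorems. Section V compares tubes, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Robot Model

Each robot obeys
$$\dot{\mathbf p}_i=\mathbf v_{{\rm c},i},\qquad \|\mathbf v_{{\rm c},i}\|\le v_{\rm m},\tag{1}$$
where $\mathbf p_i\in\mathbb R^2$ and the velocity command is measurable in time. Its safety area is the disc of diameter $d$ centred at $\mathbf p_i$.

### B. Curve Virtual Tube Model

Let $\gamma(s)$, $0\le s\le S$, be a unit-speed generating curve with tangent $\mathbf t$, normal $\mathbf n$ and curvature $\kappa$. As in [1], the tube is
$$\mathcal T=\{\gamma(s)+n\,\mathbf n(s):\ 0\le s\le S,\ r_-(s)\le n\le r_+(s)\}.$$
Its *walls* are $n=r_\pm(s)$. Its *starting line* is $s=0$ and its *finishing line* is $s=S$.

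**Assumption 1.** The functions $\gamma$ and $r_\pm$ are smooth, and $(s,n)$ extend to smooth coordinates on a neighbourhood of $\mathcal T$. In particular, $1-\kappa n>0$.

**Assumption 2.** For some $W>0$, we have $r_-\le-W/2$ and $r_+\ge W/2$ everywhere, with equality in both at some $s_0\in(0,S)$.

Assumption 2 holds whenever $\gamma$ is the centre line and a narrowest cross section is interior. The cross section at $s_0$ is a *neck*, and the set $|n|\le W/2$ is the *core*.

Take Cartesian coordinates $(x,y)$ with origin $\gamma(s_0)$ and axes $\mathbf e_1=\mathbf t(s_0)$, $\mathbf e_2=\mathbf n(s_0)$. Near the neck, the walls are graphs $y=g_\pm(x)$ with $g_\pm(0)=\pm W/2$ and $g_\pm'(0)=0$. The neck is called

(i) *bent* if $g_+''(0)\,g_-''(0)>0$;

(ii) an *hourglass* if $g_-''(0)<0<g_+''(0)$.

By Assumption 2, these are the only cases in which both wall curvatures are nonzero. Every non-straight tube of constant width about its centre line has a bent neck.

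### C. Problem Formulation

A *passage* of $M$ robots in time $T$ consists of $M$ solutions of (1) in $\mathcal T$. Each is defined on a subinterval of $[0,T]$, begins on the starting line and ends on the finishing line. While present, robots stay more than $d$ from one another and more than $d/2$ from the walls. Nothing is assumed about how the motion is computed.

The *capacity*, the *ideal rate* and the *loss* are
$$Q=\sup\frac MT,\qquad Q_0=\frac{2}{\sqrt3}\,\frac{v_{\rm m}W}{d^2},\qquad E=1-\frac Q{Q_0},$$
where the supremum is over all passages.

A passage is *lane-keeping* if every robot has constant $n$. Its velocity is then always parallel to $\mathbf t$, the direction of the line approaching term in [1]. Restricting the supremum to these passages defines $E_{\rm lane}$.

**Capacity problem.** Under Assumptions 1–2, find the order of $E$ as $\lambda=W/d\to\infty$, and design velocity commands that attain it.

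## III. Preliminaries

### A. Units

Unless stated otherwise, length is measured in units of $d$ and time in units of $d/v_{\rm m}$. The robots then have unit diameter and unit speed limit, the neck has width $\lambda$, and
$$Q_0=\rho\lambda,\qquad \rho=2/\sqrt3.$$
Also $S=O(\lambda)$, $\kappa=O(\lambda^{-1})$ and $\kappa'=O(\lambda^{-2})$. Positive constants $c,C$ may change from line to line and depend only on the shape of the tube. Throughout, $\lambda$ is sufficiently large. We write $z_\pm=\max(\pm z,0)$.

### B. Packing Defect

A *packing* is a set of points with mutual distances at least 1. Two of its points are *neighbours* if their distance is less than $1.1$. For a point $\mathbf p$ of a packing, let $V(\mathbf p)$ be the part of its Voronoi cell within distance $1/\sqrt3$ of $\mathbf p$. Its *defect* is
$$\delta(\mathbf p)=\operatorname{area}V(\mathbf p)-1/\rho.$$

**Lemma 1.** There is an absolute constant $\delta_0>0$ for which the following hold.

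(i) $0\le\delta(\mathbf p)\le1$.

(ii) If $\delta(\mathbf p)\le\delta_0$, then $\mathbf p$ has exactly six neighbours. They lie within $C\delta(\mathbf p)\le0.01$ of the vertices of a regular unit hexagon centred at $\mathbf p$.

(iii) If $\chi\ge0$ is a $C^2$ function of $x\in\mathbb R$ with $|\chi''|\le K$, then
$$\int_{V(\mathbf p)}\chi\ \ge\ \chi(\mathbf p)\Big(\frac1\rho+\frac{\delta(\mathbf p)}2\Big)-CK.$$

*Proof.* See Appendix A. □

### C. A Shear Inequality

Let $L\ge10$. A *test function of scale $L$* is a $C^2$ function $\zeta(x)$ supported in $[-L,L]$ with $|\zeta^{(k)}|\le CL^{-k}$ for $k=0,1,2$. Put
$$\psi(\mathbf u)=\min(\|\mathbf u\|,\|\mathbf u\|^2).$$

**Lemma 2.** Let $\mathbf p_i=(x_i,y_i)$ and $\mathbf p_i'=(x_i',y_i')$ be two packings with the same finite index set and with defects $\delta_i,\delta_i'$. Write $\mathbf u_i=\mathbf p_i'-\mathbf p_i=(u_i^x,u_i^y)$. For a test function $\zeta$ of scale $L$,
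$$\Big|\sum_i\zeta'(x_i)u_i^y\Big|\le C\sum_{|x_i|\le L+3}\Big(\delta_i+\frac{\psi(\mathbf u_i)}L+\frac1{L^2}\Big)+C\sum_{|x_i'|\le L+3}\delta_i'.$$

*Proof.* See Appendix B. □

The left side is a weak form of the shear $\partial u^y/\partial x$. Neither packing is assumed to be near a lattice, so vacancies, dislocations and grain boundaries are all allowed.

## IV. Swarm Control and Capacity of a Curve Virtual Tube

### A. Moving Platforms

The swarm is divided into hexagonally packed *platforms* of length about $h$, separated by gaps of bounded length. Each platform translates at full speed and never rotates. The gaps travel slightly faster than the robots. When a gap overtakes a robot, the robot stops, moves a bounded distance and joins the next platform.

The gaps cost a fraction of order $1/h$ of the rate. Headings deviate from the tube direction by order $h/\lambda$, which costs a fraction of order $(h/\lambda)^2$. The two costs balance at $h=\lambda^{2/3}$. The next lemma shows that the transfers can be made without collisions and without a larger loss.

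**Lemma 3.** Under Assumptions 1–2, there is a time-periodic family of trajectories, called *slots*, with the following properties.

(i) The slots have speed at most 1 and stay at distance at least 1 from one another and from the walls.

(ii) Each slot runs from before the starting line to beyond the finishing line in time $O(\lambda)$.

(iii) The period is $\tau=O(\lambda^{2/3})$, and at least $\rho\lambda\tau(1-C\lambda^{-2/3})$ slots start in each period.

*Proof.* See Appendix C. □

### B. Swarm Controller Design

This subsection uses physical units. Put $\mu=\lambda^{-2/3}$ and apply Lemma 3 with diameter $(1+3\mu)d$ and speed limit $(1-\mu)v_{\rm m}$. Let $\mathbf c_i(t)$ be the slot nearest to $\mathbf p_i(t)$. The velocity command is
$$\mathbf v_{{\rm c},i}=\dot{\mathbf c}_i+\operatorname{sat}\big(k_1(\mathbf c_i-\mathbf p_i),\ \mu v_{\rm m}\big),\tag{2}$$
where $k_1>0$ and $\operatorname{sat}(\cdot,v)$ is the projection onto the disc of radius $v$. All robots use the same law. It needs the robot's own position, a shared clock and the stored slot pattern.

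**Theorem 1.** Under Assumptions 1–2, suppose that $M$ robots use (2) and are released, at or before the starting line, within $\mu d$ of $M$ successive slots. Then they pass through the tube safely in time
$$T\le(1+C\lambda^{-2/3})\frac M{Q_0}+\frac{CW}{v_{\rm m}}.$$
In particular, $E\le C\lambda^{-2/3}$.

*Proof.* The command satisfies (1). The distance from a robot to its slot does not increase, so its nearest slot never changes. Two robots therefore stay at least $(1+3\mu)d-2\mu d>d$ apart, and each stays more than $d/2$ from the walls. Restricting each trajectory to a crossing from the starting line to the finishing line gives a passage. The time bound follows from Lemma 3(ii)–(iii). Letting $M\to\infty$ bounds $E$. □

### C. Capacity Analysis

We return to normalized units and fix an arbitrary passage. For small $c_0$, the region
$$\mathcal U=\{|x|\le c_0\lambda,\ g_-(x)\le y\le g_+(x)\}$$
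separates the starting line from the finishing line. On it, $|g_\pm'|\le1$ and $|g_\pm\mp\lambda/2|\le Cx^2/\lambda$.

For a quantity $f_i(t)$ attached to each robot, write
$$\langle f\rangle=\int\sum_{i:\,\mathbf p_i(t)\in\mathcal U}f_i(t)\,dt.$$
Write $\langle f\rangle_R$ when the sum is further restricted to $|x_i(t)|\le R$. Every robot makes one net crossing of $\mathcal U$, so
$$\langle\chi(x)\dot x\rangle=M\int\chi\,dx\tag{3}$$
for continuous $\chi$ supported in $|x|<c_0\lambda$.

Let $\delta_i(t)$ be the defect of robot $i$ in the packing formed by the robots in $\mathcal U$. Define the *lost width* of the passage by
$$D=\lambda-\frac M{\rho T}.$$
Then $E$ is the infimum of $D/\lambda$ over all passages.

**Lemma 4.** Let $\sqrt\lambda\le L\le\lambda^{2/3}$ and $B=\langle\delta+1-\dot x\rangle_{3L}$.

(i) $D\ge-C$ and $B\le CTL(D_++L^2/\lambda)$.

(ii) Let $\zeta$ be a test function of scale $L$, and put $I=\langle\zeta'(x)\dot y\rangle$. For $0<\Delta\le L/2$, put $\mathbf u_i(t)=\mathbf p_i(t+\Delta)-\mathbf p_i(t)-\Delta\mathbf e_1$. Then
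$$\Delta|I|\le C\Big(B+\frac{\langle\psi(\mathbf u)\rangle_{2L}}L+\frac{\Delta^2}{L^2}\langle|\dot y|\rangle_{3L}+\frac{T\lambda}L\Big).\tag{4}$$

*Proof.* See Appendix D. □

Part (i) says that an efficient swarm is dense and fast near the neck. Part (ii) says that such a swarm can hardly turn. A bent neck forces it to turn, and this gives the main result.

**Theorem 2.** Under Assumptions 1–2, suppose that the tube has a bent neck. Then every passage satisfies $M/T\le Q_0(1-c\lambda^{-2/3})$. Together with Theorem 1,
$$c\Big(\frac dW\Big)^{2/3}\le E\le C\Big(\frac dW\Big)^{2/3}.$$

*Proof.* See Appendix E. □

**Remark 1.** A bent neck that is $\lambda$ robots wide thus performs like a straight tube that is narrower by $\Theta(\lambda^{1/3})$ robots. The effect is unbounded in $\lambda$, so it is not a wall-clearance correction.

### D. Lane Keeping and Hourglass Necks

Robots on the platforms weave sideways by $O(\lambda^{1/3})$ diameters. Some sideways motion is necessary.

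**Theorem 3.** Under Assumptions 1–2, if $\kappa$ is not identically zero, then $E_{\rm lane}\ge c\lambda^{-1/2}$.

*Proof.* See Appendix F. □

For unrestricted motion, a bend with spare width costs much less.

**Theorem 4.** Under Assumptions 1–2, suppose that the neck is an hourglass and that the core meets the walls only at the neck. Then $|E|\le C\lambda^{-1}$.

*Proof.* See Appendix G. □

**Remark 2.** Consider a tube centred on its generating curve, with a unique and interior narrowest cross section at which both wall curvatures are nonzero. Exactly one of Theorems 2 and 4 applies, and the signs of those two curvatures decide which.

## V. Examples and Comparison

In a straight tube of constant width, a translating lattice and Lemma 4(i) give $|E|,|E_{\rm lane}|\le C/\lambda$.

For a circular bend of constant width, Theorem 3 is sharp. Divide the full annulus into rings of width $\sqrt\lambda$, with gaps of width 2 between rings and at the walls. Fill each ring with a hexagonal lattice of spacing $1+1/\lambda$, and rotate it rigidly so that its outer rim has unit speed. A ring of outer radius $R$ holds $2\pi R\rho(\sqrt\lambda-O(1))$ robots and turns once in time $2\pi R$. Summing over the $\sqrt\lambda-O(1)$ rings gives the rate $\rho(\lambda-O(\sqrt\lambda))$.

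| Tube | Loss $E$ | Loss $E_{\rm lane}$ |
|---|---|---|
| Straight, constant width | $O(\lambda^{-1})$ | $O(\lambda^{-1})$ |
| Circular, constant width | $\Theta(\lambda^{-2/3})$ | $\Theta(\lambda^{-1/2})$ |
| With a bent neck | $\Theta(\lambda^{-2/3})$ | at least $c\lambda^{-1/2}$ |
| As in Theorem 4, not straight | $O(\lambda^{-1})$ | at least $c\lambda^{-1/2}$ |

## VI. Conclusion

For planar single-integrator robots under Assumptions 1–2, a bent neck lowers the capacity of a virtual tube by a fraction of exact order $(d/W)^{2/3}$. Lane keeping cannot attain this order, and an isolated hourglass neck avoids the loss.

The results are asymptotic, and the constants of the construction are large. Controller (2) requires release into slots and does not handle arbitrary initial positions. For the tubes not covered by Theorem 2 or Theorem 4, the general bounds proved here are $-C\lambda^{-1}\le E\le C\lambda^{-2/3}$. Acceleration limits and three-dimensional tubes are not treated.

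## Appendix A: Proof of Lemma 1

Consider the disc of radius $1/\sqrt3$ about $\mathbf p$. Another point of the packing at distance $(2/\sqrt3)\cos\alpha$ cuts from it a cap of half-angle $\alpha\le\pi/6$ and area
$$f(\alpha)=(\alpha-\sin\alpha\cos\alpha)/3.$$
The caps have disjoint interiors, because no point is closer than $1/\sqrt3$ to three points of a packing. Hence $\sum_j\alpha_j\le\pi$. With $m=6f(\pi/6)/\pi$,
$$\delta=m\Big(\pi-\sum_j\alpha_j\Big)+\sum_j\big(m\alpha_j-f(\alpha_j)\big).$$
The function $m\alpha-f(\alpha)$ is strictly concave on $[0,\pi/6]$ and vanishes at both ends. This proves (i) and gives
$$\Big(\pi-\sum_j\alpha_j\Big)+\sum_j\min(\alpha_j,\pi/6-\alpha_j)\le C\delta.$$

For small $\delta$, exactly six caps have $\alpha_j=\pi/6-O(\delta)$, and the others have total angle $O(\delta)$. The six corresponding points are at distance $1+O(\delta)$, and the others are farther than $1.1$. Six disjoint arcs of length $\pi/3-O(\delta)$ are equally spaced up to $O(\delta)$. This proves (ii).

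In this case, $V(\mathbf p)$ differs from a regular hexagon centred at $\mathbf p$ by a set of area $O(\delta)$. Its first moment about $\mathbf p$ is therefore $O(\delta)$. The same bound is trivial for $\delta>\delta_0$. Taylor's formula now gives
$$\int_{V(\mathbf p)}\chi\ge\chi(\mathbf p)(1/\rho+\delta)-C|\chi'(\mathbf p)|\delta-CK.$$
Since $\chi\ge0$, we have $|\chi'|^2\le2K\chi$. Thus $C|\chi'|\delta\le\chi\delta/2+C'K$, which proves (iii). □

## Appendix B: Proof of Lemma 2

We build an antisymmetric flux whose divergence is bounded by the defects, and then sum by parts.

*1) The flux.* Identify $\mathbb R^2$ with $\mathbb C$, and let a dot denote the real inner product. Put $\omega=e^{\mathrm i\pi/3}$ and $\sigma=1/(2\sqrt3)$. Fix a smooth function $H$ with $H(u)=u^xu^y$ for $|u|\le0.1$ and $H(u)=0$ for $|u|\ge0.2$. Fix a Lipschitz function $\beta$ equal to 1 on $[0,0.05]$ and to 0 on $[0.1,\infty)$. Define
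$$A(u,a,a')=\beta(|a'-a|)\int_{-\sigma}^{\sigma}\nabla H\big(u+(a'-a)(\tfrac12+\mathrm ir)\big)\cdot\frac{a+a'}2\,dr.$$
This function is Lipschitz on bounded sets and vanishes for $|u|\ge0.3$. The substitution $r\mapsto-r$ gives
$$A(u+a'-a,-a,-a')=-A(u,a,a').\tag{5}$$
Moreover,
$$\sum_{m=0}^5A(u,\omega^ma,\omega^ma')=0\qquad\text{if }|a|=|a'|=1.\tag{6}$$

For $a=a'$, (6) follows from $\sum_m\omega^m=0$. Otherwise $(a+a')/2=\nu\,\mathrm i(a'-a)$ for some real $\nu$, and the $m$th integrand is
$$\nu\,\frac{d}{dr}H\big(u+(a'-a)\omega^m(\tfrac12+\mathrm ir)\big).$$
The six segments $\omega^m(\frac12+\mathrm i[-\sigma,\sigma])$ form a closed hexagon, so the sum telescopes.

*2) Summation by parts.* Call two index pairs $P=(i,k)$ and $P'=(j,l)$ adjacent if $\mathbf p_j$ is a neighbour of $\mathbf p_i$ and $\mathbf p_l'$ is a neighbour of $\mathbf p_k'$. For adjacent pairs, set
$$A_{PP'}=A(\mathbf p_k'-\mathbf p_i,\ \mathbf p_j-\mathbf p_i,\ \mathbf p_l'-\mathbf p_k').$$
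By (5), $A_{P'P}=-A_{PP'}$.

Call $P$ *close* if $\|\mathbf p_k'-\mathbf p_i\|<0.3$. Then $A_{PP'}$ vanishes unless both pairs are close. Each point of either packing belongs to at most one close pair. For a close pair,
$$\Big|\sum_{P'}A_{PP'}\Big|\le C(\delta_i+\delta_k').\tag{7}$$
If either defect exceeds $\delta_0$, this holds because the sum is bounded. Otherwise, replace both sets of neighbours by exact hexagons, at cost $O(\delta_i+\delta_k')$. The resulting 36 terms split into six sums of the form (6).

If $i$ is the first index of a close pair $P$, put
$$R_i=\tfrac12\sum_{P'=(j,l)}\big(\zeta(x_i)-\zeta(x_j)\big)A_{PP'}.$$
Otherwise put $R_i=0$. Then $|R_i|\le C/L$, and $R_i=0$ for $|x_i|>L+1.1$. Antisymmetry gives
$$\sum_iR_i=\sum_{P=(i,k)}\zeta(x_i)\sum_{P'}A_{PP'}.$$
By (7), this sum is bounded by the defect terms of the lemma. It remains to compare $R_i$ with $-3\sigma\zeta'(x_i)u_i^y$.

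*3) Evaluation.* Call $i$ *calm* if $\delta_i,\delta_i'\le\delta_0$ and $\|\mathbf u_j\|\le0.01$ for $j=i$ and for every neighbour $\mathbf p_j$ of $\mathbf p_i$.

A calm index has the same six neighbours in both packings, and only $P=(i,i)$ and $P'=(j,j)$ contribute to $R_i$. Put $a_j=\mathbf p_j-\mathbf p_i$ and $a_j'=\mathbf p_j'-\mathbf p_i'$, so that $a_j'-a_j=\mathbf u_j-\mathbf u_i$. In the relevant range, $\beta=1$ and $\nabla H$ is the linear map $Gu=(u^y,u^x)$. Hence
$$\frac{A_{PP'}}{2\sigma}=G\mathbf u_i\cdot a_j+\tfrac12G\mathbf u_i\cdot(a_j'-a_j)+\tfrac14G(a_j'-a_j)\cdot(a_j+a_j').$$
Also $\zeta(x_i)-\zeta(x_j)=-\zeta'(x_i)a_j^x+O(L^{-2})$. Multiply the three terms above by $a_j^x$ and sum over $j$.

- The first gives $3u_i^y+O(\delta_i)$, since $\sum_ja_ja_j^{\rm T}$ is three times the identity for an exact hexagon.
- The second gives $O(\|\mathbf u_i\|^2+\sum_j\|\mathbf u_j\|^2)$.
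- The third becomes odd in $(a_j,a_j')$. Opposite neighbours are the same in both packings, so their contributions cancel up to $O(\delta_i+\delta_i')$.

For calm $i$, it follows that
$$|R_i+3\sigma\zeta'(x_i)u_i^y|\le\frac CL\Big(\delta_i+\delta_i'\,\mathbf 1_{\|\mathbf u_i\|\le0.01}+\psi(\mathbf u_i)+\sum_j\psi(\mathbf u_j)\Big)+\frac C{L^2},\tag{8}$$
where $j$ runs over the neighbours of $\mathbf p_i$.

If $i$ is not calm, the bracket in (8) is at least $c(1+\|\mathbf u_i\|)$, so (8) again holds. Every point has a bounded number of neighbours. Summing (8) over $|x_i|\le L+1.1$ proves the lemma. □

## Appendix C: Proof of Lemma 3

*1) Bands.* Let $\Lambda$ be a unit hexagonal lattice, rotated so that no nonzero lattice vector is vertical. Fix $\varepsilon\in(0,1/20)$ such that
$$|k^x|>20\varepsilon\qquad\text{for all }\mathbf k\in\Lambda\text{ with }0<\|\mathbf k\|\le20.\tag{9}$$
Put $q=1-\varepsilon$ and $h=\lambda^{2/3}$.

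Divide the core along curves of constant $n$ into a large fixed number of bands of equal width $w$. We treat one band and now write $\gamma,s,n,S$ for its own centre line, coordinates and length. It suffices to carry $\rho w(1-O(\lambda^{-2/3}))$ slots per unit time inside $|n|\le w/2-1$.

Work in the enlarged band $\mathcal B=\{-c\lambda\le s\le S+c\lambda,\ |n|\le w\}$. If the bands are thin enough, the map
$$P_0(\gamma+n\mathbf n)=\varepsilon\gamma+n\mathbf n$$
is an embedding of $\mathcal B$. Moreover, cross sections cut $\mathcal B$ into a fixed number of pieces $\mathcal B_j$, each with a unit vector $\mathbf t_j$, such that
$$\|\mathbf t-\mathbf t_j\|\le\varepsilon/4,\qquad\|\nabla s-\mathbf t_j\|\le\varepsilon/4\tag{10}$$
within distance $c\lambda$ of $\mathcal B_j$. Here $\nabla s=\mathbf t/(1-\kappa n)$.

*2) One platform.* A platform point $\xi\in\mathbb R^2$ has position $\xi+q\gamma(t/q)$ at time $t$, so it moves at unit speed. It *rides* while it lies in the window
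$$|s-t/q|\le h.$$
The window reaches a location $\mathbf p$ at time $t_-(\mathbf p)$ and leaves it at time $t_+(\mathbf p)$, where $t_\pm=q(s\pm h)$. Define
$$P_\pm(\mathbf p)=\mathbf p-q\gamma(s(\mathbf p)\pm h).$$
The ride of $\xi$ begins at its *boarding point* $P_-^{-1}\xi$ and ends at its *drop point* $P_+^{-1}\xi$.

After rescaling by $1/\lambda$, the maps $P_\pm$ tend to $P_0$ in $C^1$. They are therefore embeddings with bi-Lipschitz constants independent of $\lambda$. Their derivatives are $\mathrm{Id}-q\,\mathbf t(s\pm h)\nabla s^{\rm T}$. By (10), these are within $2\varepsilon$ of the orthogonal projection onto $\mathbf t_j^\perp$, and their determinants $J_\pm$ are at least $\varepsilon/2$. Since
$$\mathbf t(s\pm h)\cdot\mathbf t(s)=1-\kappa^2h^2/2+O(h^3/\lambda^3),$$
we have
$$J_+/J_-=1+O(1/\lambda).\tag{11}$$

During a ride, $r=t/q-s$ increases from $-h$ to $h$ at a rate between $\varepsilon/2$ and $2\varepsilon$. Also $|\dot s-1|\le\varepsilon/2$. A ride thus takes time $\Theta(h)$ and advances $s$ by $\Theta(h)$.

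Let $\kappa_1$ be the curvature at the boarding point. Along the ride,
$$\dot n=\mathbf t(s+r)\cdot\mathbf n(s)=\kappa_1r+O(h^2/\lambda^2),\qquad \dot r=\text{const}+O(h/\lambda).$$
So $dn/dr$ is a constant multiple of $r$, up to $O(h^2/\lambda^2)$. The linear term integrates to zero over $[-h,h]$. Hence $n$ varies by $O(h^2/\lambda)=O(\lambda^{1/3})$ during a ride, but its net change is only $O(h^3/\lambda^2)=O(1)$.

*3) Sites.* In each region $P_0(\mathcal B_j)$, place a copy of $\Lambda$ with its $x$-axis along $\mathbf t_j$. Its points at distance at least 10 from the boundary of the region are the *sites*. Sites in different regions are at least 20 apart.

The drop points of distinct sites are at least 10 apart. Otherwise, by the derivative bound for $P_+$, the sites would differ by a vector $\mathbf k$ with $\|\mathbf k\|<20$ and $|\mathbf k\cdot\mathbf t_j|\le20\varepsilon$, contrary to (9). The same holds for boarding points.

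Define a rounding map $\Pi$ from $P_0(\mathcal B)$ to the sites as follows. In each region, first contract the coordinate rectangle of $(s,n)$ about its centre by the factor $1-C/\lambda$. For suitable $C$, the image is at least 11 from the boundary. Then take the nearest lattice point. The contraction moves points by $O(1)$ and has Jacobian $1+O(1/\lambda)$. Therefore
$$\|\Pi\xi-\xi\|\le C,\qquad\operatorname{area}\Pi^{-1}(\text{any site})\le(1+C/\lambda)/\rho.\tag{12}$$

*4) Routes.* Let $\Omega$ be the set of platform points that cross the section $s=-h$, strictly after boarding and no later than their drop, with $|n|\le w/2-C_0\lambda^{1/3}$. Parametrize $\Omega$ by the time and place of crossing. The Jacobian is $1-O(h^2/\lambda^2)$, so
$$\operatorname{area}\Omega=2qhw\,(1-O(\lambda^{-2/3})).$$

The map $F=P_-\circ P_+^{-1}$ sends a platform point to the one that boards where it is dropped. For $\xi\in\Omega$, follow $\xi,F\xi,F^2\xi,\dots$ until a drop point has $s\ge S+h$. This takes $O(\lambda/h)=O(\lambda^{1/3})$ steps, with three consequences.

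- By Step 2, $n$ changes by $O(\lambda^{1/3})$ in total, with a constant independent of $C_0$.
- By (11), each iterate has Jacobian $1+O(\lambda^{-2/3})$.
- The images of $\Omega$ under different iterates are disjoint. Indeed, $F$ is injective, and $F^k\xi$ boards at $s\ge-h$ for $k\ge1$, so it is not in $\Omega$.

Form the directed graph that is the union of the walks $\Pi\xi,\Pi F\xi,\Pi F^2\xi,\dots$. Their first vertices are the sources and their last vertices are the sinks. By (12) and the facts above, the points $\xi$ whose walks visit a given site have area at most $(1+C\lambda^{-2/3})/\rho$. Every vertex set that meets all source-to-sink paths therefore has size at least
$$N=2\rho qhw\,(1-C\lambda^{-2/3}).$$

Menger's theorem [14] states that, in a finite directed graph, the least size of such a set equals the largest number of vertex-disjoint source-to-sink paths. Fix at least $N$ disjoint paths. By (12), along each edge the drop point $\mathbf a$ of one site is within a constant $C_1$ of the boarding point $\mathbf b$ of the next.

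Repeat the platform with period $\tau=2qh+\tau_0$, where the constant $\tau_0$ is chosen below. Start one slot per path on each platform. The slot rides the first site of its path, transfers to the second site on the next platform, and so on. A slot dropped at $\mathbf a$ at time $t_+(\mathbf a)$ must be at $\mathbf b$ by time $t_+(\mathbf b)+\tau_0$.

*5) Transfers.* Give each drop point $\mathbf a$ a parking point $\hat{\mathbf a}$. If $\mathbf a$ is within 3 of a boarding point, obtain $\hat{\mathbf a}$ by pushing it radially to distance 3 from that point. Otherwise let $\hat{\mathbf a}=\mathbf a$. By Step 3, the parking and boarding points together have mutual distances at least 3.

A transfer consists of two moves at unit speed, and the slot rests at other times. The first move goes straight from $\mathbf a$ to $\hat{\mathbf a}$. The second follows the segment from $\hat{\mathbf a}$ to $\mathbf b$, with detours along the unit circles about all other parking and boarding points. Both moves have bounded length and stay within $R=C_1+5$ of $\mathbf a$.

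Call two transfers adjacent if their drop points are within $2R+1$. This graph has bounded degree, so it has a proper colouring with colours $1,\dots,K$, where $K$ is bounded. Let the constant $U$ exceed the length of every move by $10R$. A transfer of colour $k$ starts its moves at times
$$t_+(\mathbf a)+U\quad\text{and}\quad t_+(\mathbf a)+(k+1)U.$$
Set $\tau_0=(K+3)U$, using the same $K$ and $U$ in all bands. Since $\|\nabla t_+\|\le2$, each transfer finishes on time.

*6) Safety.* Riders on one platform occupy distinct sites. Different windows are separated by gaps, and different gaps by windows. Two cases remain.

First consider two slots in the same gap. They can come within distance 1 only if their transfers are adjacent. In that case, both first moves end before either second move starts. Until then, the slots are within 3 of drop points that are at least 10 apart. Afterwards they move one at a time, and the moving slot avoids the open unit disc about the resting one.

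Next consider a slot in a gap and a rider. From the start of its first move to the end of its second, the slot is more than 1 from both windows, by the choice of $U$. Before that, it rests at $\mathbf a$ from time $t_1=t_+(\mathbf a)$ and can be near only the platform it has left.

Suppose that a rider on this platform is at $\mathbf p$ at time $t\ge t_1$, with $\|\mathbf p-\mathbf a\|<1$. Then $t\le t_+(\mathbf p)\le t_1+2$. Write $\mathbf p-\mathbf a=\mathbf k+\mathbf e$, where $\mathbf k$ is the difference of the two sites and $\mathbf e$ is the displacement of the platform since $t_1$. Then $0<\|\mathbf k\|\le3$.

At time $t_1$, the rider was in the window, so $s(\mathbf a+\mathbf k)\ge s(\mathbf a)$. By (10), $\mathbf k\cdot\mathbf t_j\ge-\varepsilon$, and (9) improves this to $\mathbf k\cdot\mathbf t_j>20\varepsilon$. By (10) again, $\mathbf k\cdot\mathbf e\ge0$. Hence $\|\mathbf p-\mathbf a\|\ge\|\mathbf k\|\ge1$, a contradiction. Reversing time treats a slot resting at $\mathbf b$.

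Finally, for large $C_0$, all slots stay in $|n|\le w/2-1$. Each slot makes $O(\lambda/h)$ rides and takes time $O(\lambda)$. The rate in the band is at least $N/\tau=\rho w(1-O(\lambda^{-2/3}))$. □

## Appendix D: Proof of Lemma 4

(i) Let $\chi(x)=\chi_0(x/L)$, where $\chi_0\ge0$ is smooth, equals 1 on $[-3,3]$ and is supported in $[-4,4]$. At each time, $O(\lambda L)$ robots in $\mathcal U$ have $|x|\le4L$. Their cells have disjoint interiors and lie between $g_--2$ and $g_++2$. Since $\lambda/L^2\le1\le L^2/\lambda$, Lemma 1(iii) gives
$$\sum_i\chi(x_i)\Big(\frac1\rho+\frac{\delta_i}2\Big)\le\Big(\lambda+\frac{CL^2}\lambda\Big)\int\chi.$$
Integrate over $[0,T]$ and subtract (3) divided by $\rho$. The result is
$$\Big\langle\chi\Big(\frac{1-\dot x}\rho+\frac\delta2\Big)\Big\rangle\le T\Big(D+\frac{CL^2}\lambda\Big)\int\chi.$$
The integrand on the left is nonnegative. This bounds $B$, and the choice $L=\sqrt\lambda$ gives $D\ge-C$.

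(ii) Apply Lemma 2 to $\mathbf p_i(t)$ and $\mathbf p_i(t+\Delta)-\Delta\mathbf e_1$, indexed by the robots that lie in $\mathcal U$ at both times. Since $L=o(\lambda)$, this includes every robot in $\mathcal U$ with $|x|\le4L$ at either time. The relevant defects are therefore unchanged. Integrating in $t$ gives
$$|\langle\zeta'(x)u^y\rangle|\le C\big(B+L^{-1}\langle\psi(\mathbf u)\rangle_{2L}+T\lambda/L\big).$$
On the other hand,
$$\langle\zeta'(x)u^y\rangle=\int_0^\Delta\!\!\int\sum_i\zeta'(x_i(t-r))\,\dot y_i(t)\,dt\,dr.$$
The difference between $\zeta'(x_i(t-r))$ and $\zeta'(x_i(t))$ is at most $C\Delta/L^2$ and vanishes for $|x_i(t)|>3L$. So the last integral differs from $\Delta I$ by at most $C\Delta^2L^{-2}\langle|\dot y|\rangle_{3L}$. □

## Appendix E: Proof of Theorem 2

After a reflection and a decrease of $c_0$, we have on $\mathcal U$
$$g_+(x)\le\lambda/2-c_1x^2/\lambda,\qquad g_-(x)\ge-\lambda/2-Cx^2/\lambda,\tag{13}$$
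with $c_1>0$. Put $L=a\lambda^{2/3}$, and suppose that a passage has
$$D\le\eta L^2/\lambda.\tag{14}$$
The numbers $a,\eta\in(0,1)$ are chosen below. The other constants do not depend on them, provided $\lambda$ is large. By (14) and Lemma 4(i),
$$M\ge c\lambda T,\qquad B\le CTL^3/\lambda.$$

*1) The mean height of the flow follows the walls.* Let $\chi(x)=\chi_0(x/L)$, where $\chi_0\ge0$ is smooth and supported in $[-1,1]$. We claim that
$$M\!\int\!\chi\Big(g_-+\frac\lambda2\Big)-\mathcal E\ \le\ \langle\chi y\dot x\rangle\ \le\ M\!\int\!\chi\Big(g_+-\frac\lambda2\Big)+\mathcal E,\tag{15}$$
where $\mathcal E=C_{\chi_0}T\lambda L(D_++1)$.

Put $z=y-g_+(x)+\lambda$. Robots in the support of $\chi$ have $-CL^2/\lambda\le z\le\lambda$. Since $z\dot x\le z_++z_-(1-\dot x)$,
$$\langle\chi z\dot x\rangle\le\langle\chi z_+\rangle+CBL^2/\lambda\le\langle\chi z_+\rangle+CT\lambda L.$$
On a cell, $z$ differs by at most 1 from its value at the robot. Multiply Lemma 1(iii) by $z_+$ and sum over the robots to obtain
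$$\frac1\rho\sum_i\chi(x_i)(z_i)_+\le\frac{(\lambda+2)^2}2\int\chi+\frac{C\lambda^2}L\le\frac{\lambda^2}2\int\chi+C\lambda L.$$
Integrate in time and use $\rho T\lambda=M+\rho TD$. This gives
$$\langle\chi z\dot x\rangle\le M\frac\lambda2\int\chi+\mathcal E.$$
By (3), $\langle\chi y\dot x\rangle=\langle\chi z\dot x\rangle+M\int\chi(g_+-\lambda)$, which proves the upper bound in (15). Reflecting $y$ gives the lower bound.

*2) The swarm must turn.* Fix an even smooth function $\phi\ge0$, supported in $[-1,1]$, with $\int\phi=1$. Put $m_2=\int x^2\phi$. For $k\ge1$, let
$$\chi_1=k\phi(kx/L),\qquad\chi_2=\phi(x/L).$$
These functions have equal integrals and zero first moments. Hence $\zeta''=(\chi_2-\chi_1)/L^2$ has a solution supported in $[-L,L]$. For fixed $k$, it is a test function of scale $L$.

The derivative of $\zeta'(x_i)y_i$ integrates to zero over each visit to $\mathcal U$. Therefore
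$$I=L^{-2}\big(\langle\chi_1y\dot x\rangle-\langle\chi_2y\dot x\rangle\big).$$
Use the lower bound in (15) for $\chi_1$ and the upper bound for $\chi_2$. By (13) and (14),
$$I\ge m_2\Big(c_1-\frac C{k^2}\Big)\frac{ML}\lambda-C_kTL\Big(\eta+\frac\lambda{L^2}\Big).$$
Choose $k$ large and then $\eta$ small, both independently of $a$. For large $\lambda$,
$$I\ge cTL.\tag{16}$$

*3) The swarm cannot turn.* The speed limit gives $\|\dot{\mathbf p}_i-\mathbf e_1\|^2\le2(1-\dot x_i)$. By the Cauchy–Schwarz inequality,
$$\langle\psi(\mathbf u)\rangle_{2L}\le2\Delta^2B,\qquad\langle|\dot y|\rangle_{3L}\le C(T\lambda L\cdot B)^{1/2}\le CTL^2.$$
Take $\Delta=\sqrt L$ in (4). Together with (16) and $\lambda/L\le L$, this gives
$$cTL^{3/2}\le C\big(TL^3/\lambda+TL\big),$$
that is, $c\le C(a^{3/2}+L^{-1/2})$. This is false for small fixed $a$ and large $\lambda$.

Thus (14) fails for every passage. Hence $D>\eta a^2\lambda^{1/3}$, as required. □

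## Appendix F: Proof of Theorem 3

A lane-keeping robot crosses the neck, so it stays in the core. Lemma 4 does not use wall clearance, and we apply it with the core as the tube. Every interior cross section of the core is a neck. Choose one with $\kappa\ne0$, and reflect so that $\kappa<0$.

In $\mathcal U$, robot $i$ moves on a graph $y=g_i(x)$ with
$$g_i'(0)=0,\qquad-C/\lambda\le g_i''\le-c/\lambda.$$
Take $L=\sqrt\lambda$, $\Delta=bL$ with $0<b\le1/2$, and $\zeta=\phi(x/L)$ with $\phi$ as in Appendix E. Suppose that $D\le b^2L$. For large $\lambda$, we then have $M\ge c\lambda T$, $B\le Cb^2T\lambda$ and
$$I=-\sum_i\int\zeta g_i''\,dx\ge cTL.$$

For $|x|\le3L$, we have $|\dot y|\le C/L$. Hence $\langle|\dot y|\rangle_{3L}\le CT\lambda$, and $|u^y|\le Cb$ for $|x|\le2L$. Also
$$|u^x|=\int_t^{t+\Delta}(1-\dot x)\,dt',\qquad\psi(\mathbf u)\le2|u^x|+2|u^y|^2.$$
Thus $\langle\psi(\mathbf u)\rangle_{2L}\le C(\Delta B+b^2T\lambda L)$.

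Dividing (4) by $T\lambda$ now gives $cb\le C(b^2+1/L)$. This is false for small fixed $b$ and large $\lambda$. Hence $D>b^2\sqrt\lambda$. □

## Appendix G: Proof of Theorem 4

Lemma 4(i) gives $E\ge-C/\lambda$. For the upper bound, use physical lengths and $v_{\rm m}=1$. We construct a periodic motion of rigid tiles, independent of $d$, that carries area $W$ per unit time.

*1) Straightening the neck.* Near the neck, $\gamma$ is a graph $y=g(x)$ with $g(0)=g'(0)=0$. Replace $g$ by $\chi g$, where $0\le\chi\le1$ is smooth, vanishes near 0, equals 1 for $|x|\ge r$, and satisfies $|x\chi'|+|x^2\chi''|\le r$. A cutoff that varies slowly in $\log|x|$ has these properties.

As $r\to0$, the new curve tends to the old one in $C^1$. Its curvature on the modified part is $\chi\kappa(s_0)+O(r)$, which stays below $2/W$ in modulus by a fixed margin. For small $r$, its normal coordinates are therefore valid near its core.

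For small $x\ne0$, consider the closed discs of radius $W/2$ about $(x,0)$ and $(x,g(x))$. Within a thin vertical slab about the neck, both lie strictly between the walls. The first does so because the neck is an hourglass, and the second because the core meets the walls only at the neck. The same then holds for the intermediate disc about $(x,\chi(x)g(x))$. So the new core also meets the walls only at the neck.

Hence there are $\beta,\beta'>0$ such that the new curve is straight for $|s-s_0|\le2\beta$, and the tube contains $|n|\le W/2+\beta'$ for $|s-s_0|\ge\beta$.

*2) Opening gaps.* Let $\mathbf m=(\cos\alpha-1,\sin\alpha)$, so that $\|\mathbf e_1+\theta\mathbf m\|\le1$ for $0\le\theta\le1$. Tile the strip $|y|\le W/2$ with $N$ rows of parallelograms of base and height $b=W/N$, arranged in columns parallel to $\mathbf m$. The tiles cross the neck with velocity $\mathbf e_1$.

When column $j$ reaches $x=1.3\beta$, spread it during a time $\beta/10$. Give each tile a constant additional velocity $\theta\mathbf m$, so that the lower edges end, in order, at the first $N$ of the heights
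$$-W/2+(1+1/k)\,b\,l,\qquad l=0,1,2,\dots,\quad l\not\equiv j\pmod k.$$
The displacements are nonnegative, increase up the column, and are $O(W/k)$ when $N\ge k$. Tiles stay in their moving column and do not overlap. Choose $\alpha$ small and then $k$ large. Then $\theta\le1$, and the spreading takes place within $\beta<x<1.5\beta$ and $|y|\le W/2+\beta'/2$.

*3) Following the curve.* In each new row, every $k$th place is empty. Treat each intervening group of $k-1$ places as a rigid train. When its centre reaches $x=1.7\beta$, let the centre follow its curve of constant $n$ at speed $1-1/(2k)$, and let the train turn with the tangent.

In a straight tube, successive trains would keep longitudinal gaps of at least $b/2$, and rows would keep gaps of $b/k$. Curvature changes the relative positions of nearby trains by $O(k^2b^2)$ and the speeds of their points by $O(kb)$. For large fixed $N$, the tiles therefore remain disjoint and inside the tube, with speeds at most 1.

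Upstream of the neck, use the same procedure with time reversed and the plane rotated by $\pi$. This transformation preserves the translating tiling.

*4) Filling the tiles.* In each tile, place robots at the points of a hexagonal lattice of spacing $(1+1/\lambda)d$ that are more than $d/2$ from the boundary of the tile. Each tile holds $\rho b^2d^{-2}(1-O(1/\lambda))$ robots, and $W/b^2$ tiles pass per unit time. Thus $Q\ge Q_0(1-C/\lambda)$. □
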